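# A short proof of the regret bound for optimistic planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic planning explores the look-ahead tree of a deterministic system by always expanding a leaf with the largest upper bound. Hren and Munos bounded its regret in terms of the proportion of near-optimal nodes. We derive their polynomial and exponential rates from one inequality, which says that *every* descendant of an expanded node is near-optimal. Applied to one descendant, it bounds the regret. Applied to all of them, it bounds the number of expansions. The proof uses no auxiliary result, gives explicit constants, and needs only a weaker hypothesis on the proportion of near-optimal paths.

## 1 Introduction

We consider a deterministic system with $K$ actions and discount factor $\gamma$, and a planner that must recommend an action after expanding $n$ nodes of the look-ahead tree. The main theorem of Hren and Munos [HM08, Theorem 3] assumes that the proportion of $\epsilon$-optimal nodes is at most $c\epsilon^\beta$, and sets $\kappa=K\gamma^\beta$. It bounds the regret of optimistic planning by $O\big(n^{-\frac{\log 1/\gamma}{\log\kappa}}\big)$ if $\kappa>1$, and by $O\big(\gamma^{(1-\gamma)^\beta n/c}\big)$ if $\kappa=1$.

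The original proof, followed also in [LBEM19], works with upper and lower bounds that are propagated through the tree and vary with time. It argues that the recommended action lies on a deepest branch, and deduces a regret bound in terms of the depth. A separate argument confines the search to a subtree of near-optimal nodes, which is then counted above and below a threshold depth.

The simplest alternative we know is that of Munos [Mun14, Section 5.1], who derives the rates from the analysis of the optimization algorithm DOO [Mun11]. This avoids the deepest-branch argument. It uses instead a metric on paths, a packing bound for near-optimal cells, and a conversion between near-optimality dimension and branching factor.

Both routes count the nodes through which *some* near-optimal path passes. Here we use the fact that *all* paths through an expanded node are near-optimal. An expanded node of depth $d$ therefore takes up a share $K^{-d}$ of the proportion that the hypothesis controls, and the expanded nodes can be counted directly. The same fact gives the regret bound. This removes the propagated bounds, the auxiliary subtree and the threshold depth of the first route, as well as the metric, packing and dimension of the second.

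The ingredients have precedents. That an expanded node has an upper bound at least equal to the optimum goes back to A\* [HNR68]. This inequality appears in [HM08], where it is weakened before being used. Comparing the recommendation directly with an expanded node is taken from [Mun11], and the final geometric sum is the one in [HM08]. Nodes are counted by their accumulated reward in [BGHV19], and the proportion of near-optimal sequences is used for stochastic planning in [BM10]. Volume bounds are well known in Lipschitz optimization, see [Per90, BCG21]. Our contribution is the shorter argument, and the weaker hypothesis that it allows.

Section 2 fixes the notation. Section 3 describes the algorithm and proves the bound.

## 2 Planning with a finite number of expansions

The system has state space $X$, actions $A=\{1,\dots,K\}$, dynamics $f:X\times A\to X$ and rewards $r:X\times A\to[0,1]$. We take $K\ge2$ and $0<\gamma<1$, since for $K=1$ or $\gamma=0$ one expansion already gives an optimal action.

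Fix an initial state $x_0$. A *path* is an infinite sequence of actions $(a_t)_{t\ge0}$. Its *return* is $\sum_{t\ge0}\gamma^t r(x_t,a_t)$, where $x_{t+1}=f(x_t,a_t)$. A *node* of depth $d$ is a sequence of $d$ actions, and its *descendants* are the nodes that extend it. The root is the empty sequence.

For a node $i$ of depth $d$, let $v_i$ be the supremum of the returns of the paths through $i$, and put

$$
u_i\stackrel{\rm def}{=}\sum_{t=0}^{d-1}\gamma^t r(x_t,a_t),\qquad
\tau_d\stackrel{\rm def}{=}\frac{\gamma^d}{1-\gamma},\qquad
b_i\stackrel{\rm def}{=}u_i+\tau_d .
$$

These numbers do not change during the search. Since rewards lie in $[0,1]$, we have $u_i\le v_i\le b_i$, and $u$ is nondecreasing along every path.

Let $v^*$ be the value of the root. The *regret* of an action $a$, seen as a node of depth one, is $v^*-v_a$. In the usual notation this is $V^*(x_0)-Q^*(x_0,a)$.

## 3 Optimistic planning

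### 3.1 The algorithm

The algorithm maintains a set $\mathcal S_n$ of *leaves*, where $n$ is the number of expansions so far. All ties are broken arbitrarily.

> **Algorithm 1** Optimistic planning
>
> Set $n=0$ and $\mathcal S_0=\{\text{root}\}$.
>
> **Repeat** until the budget is spent: expand a leaf $i\in\mathcal S_n$ with the largest $b_i$, that is, form $\mathcal S_{n+1}$ by replacing $i$ with its $K$ children. Increase $n$ by one.
>
> **Return** the first action $a$ of a leaf $\ell\in\mathcal S_n$ with the largest $u_\ell$.

We write $R(n)=v^*-v_a$. By construction, at every round each path passes through a leaf, and each expanded node has a leaf among its descendants.

This is Algorithm 2 of [HM08]. There the $u$-values of the leaves are propagated to depth one by taking maxima, which gives the same possible recommendations. The counter in that pseudocode omits the expansion of the root, which is harmless because our bounds decrease with $n$.

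### 3.2 Analysis

Call a node $j$ *$\epsilon$-optimal* if $v_j\ge v^*-\epsilon$, and let $p_m(\epsilon)$ be the proportion of such nodes at depth $m$. The parent of an $\epsilon$-optimal node is $\epsilon$-optimal, so $p_m(\epsilon)$ is nonincreasing in $m$. As in [HM08], its limit $p(\epsilon)$ is called the proportion of $\epsilon$-optimal paths.

**Theorem 1.** *Let $\beta\in[0,\frac{\log K}{\log 1/\gamma}]$ and $c>0$, and assume that*

$$
p(\epsilon)\le c\,\epsilon^\beta\qquad\text{for all }\epsilon>0. \tag{1}
$$

*Put $\kappa=K\gamma^\beta\in[1,K]$ and $C=c/(1-\gamma)^\beta$. Then for every $n\ge1$,*

$$
R(n)\le\frac1{1-\gamma}\left(\frac{\kappa-1}{C\kappa}\,n\right)^{-\frac{\log 1/\gamma}{\log\kappa}}\quad\text{if }\kappa>1,
\qquad\quad
R(n)\le\frac{\gamma^{\,n/C-1}}{1-\gamma}\quad\text{if }\kappa=1 .
$$

Theorem 3 of [HM08] assumes $p_d(\epsilon)\le c\epsilon^\beta$ for all $d\ge d_0$ and all $\epsilon\ge 0$. Since $p\le p_d$, this implies (1) with the same $c$ and $\beta$. Theorem 1 therefore contains both of its conclusions, including the coefficient $1/C=(1-\gamma)^\beta/c$ in the exponential rate.

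*Proof.* Let $i$ be an expanded node of depth $d$. When $i$ was chosen, every path passed through a leaf whose $b$-value was at most $b_i$. Hence $v^*\le b_i=u_i+\tau_d$. As $u$ is nondecreasing along paths,

$$
u_j\ge v^*-\tau_d\qquad\text{for every descendant } j \text{ of } i. \tag{2}
$$

One of these descendants is in $\mathcal S_n$, so $v_a\ge u_\ell\ge v^*-\tau_d$. That is, $R(n)\le\tau_d$.

All of these descendants are $\tau_d$-optimal by (2), and they form a fraction $K^{-d}$ of every deeper level. Distinct nodes of depth $d$ have no common descendant, so at most $K^d p(\tau_d)\le C\kappa^d$ nodes of depth $d$ are expanded.

If $h$ is the largest depth of an expanded node, we thus have

$$
R(n)\le\frac{\gamma^h}{1-\gamma}
\qquad\text{and}\qquad
n\le C(1+\kappa+\dots+\kappa^h). \tag{3}
$$

For $\kappa=1$ this gives $h\ge n/C-1$. For $\kappa>1$ it gives $\kappa^h\ge\frac{\kappa-1}{C\kappa}\,n$, and we conclude by writing $\gamma^h=(\kappa^h)^{-\frac{\log 1/\gamma}{\log\kappa}}$. □

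The following remarks compare statements and are not needed for the proof.

**Remark 1 (the hypothesis).** Read literally, the hypothesis of [HM08] cannot hold for $\beta>0$. Some node of depth $d_0$ has value $v^*$, so $p_{d_0}(\epsilon)\ge K^{-d_0}$ however small $\epsilon$ is. Hypothesis (1) does not have this defect, as Remark 3 shows.

The proof in [HM08] only uses the satisfiable condition $p_d(\tau_d)\le c\tau_d^\beta$ for $d\ge d_0$. Our proof covers this version too. More generally, suppose only that $p(\tau_d)\le c\tau_d^\beta$ for $d\ge d_0$. There are $n_0=(K^{d_0}-1)/(K-1)$ nodes of smaller depth, so the second inequality in (3) holds with $n-n_0$ on the left. For $n>n_0$, both bounds on $R(n)$ then hold with $n-n_0$ in place of $n$ on their right-hand sides. The rates are unchanged.

**Remark 2 (the steps that disappear).** The original proof retains from $u_i\ge v^*-\tau_d$ only the consequence $v_i\ge v^*-\tau_d$, which descendants do not inherit. From that consequence one recovers only that they are $2\tau_d$-optimal. Under (1), this would replace $c$ by $2^\beta c$ and weaken the exponential rate. Keeping $u_i$ is both shorter and sharper.

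We also never need the recommended action to lie on a deepest branch, which can fail when there are ties. If all rewards are zero and only the root and node $1$ have been expanded, the algorithm may return action $2$.

**Remark 3 (uniformity and sharpness).** On a fixed problem the regret takes at most $K$ values and tends to zero, so it is eventually zero. The substance of the rates is that they hold uniformly over problems, and the bounds of Theorem 1 depend only on $K,\gamma,\beta,c$. For integer $\kappa\in\{1,\dots,K\}$ and $C=2$, the following problems attain them up to a constant factor.

Take the nodes as states and fix $m\ge2$. Call a node *good* if its first action is $1$ or $2$, its later actions lie in $\{1,\dots,\kappa\}$, and, when its first action is $2$, its depth is at most $m$. Entering a good node gives reward $1$, and all other rewards are $0$. Then $v^*=\tau_0$, and action $2$ has regret $\tau_m$.

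If $\tau_d\le\epsilon<\tau_{d-1}$, every $\epsilon$-optimal node deeper than $d$ descends from a good node of depth $d$. Hence

$$
p(\epsilon)\le 2(\kappa/K)^d=2\gamma^{\beta d}\le 2(1-\gamma)^\beta\epsilon^\beta .
$$

The final bound is trivial for $\epsilon\ge\tau_0$, so (1) holds with $C=2$ for every $m$.

The root and the good nodes are exactly the nodes with $b_i=\tau_0$. If ties favour shallow nodes, then after $n=1+2\sum_{k=0}^{m-2}\kappa^k$ expansions the leaves with the largest $u$-value are the good nodes of depth $m$. Action $2$ may therefore be returned. For $\kappa=1$ its regret is $\gamma^{(n+1)/2}/(1-\gamma)$. For $\kappa>1$ we have $n\ge\kappa^{m-2}$, so its regret is at least $\frac{\gamma^2}{1-\gamma}\,n^{-\frac{\log 1/\gamma}{\log\kappa}}$.

## 4 Conclusions

Both regret rates of optimistic planning follow from inequality (2), used twice, and a geometric sum. The argument depends on $u_i$ being a lower bound on the return of every path through $i$. With noisy rewards, $u_i$ is known only up to a confidence interval, and we have not examined how much of the simplification carries over to that setting.

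## References

[BCG21] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[BGHV19] P. L. Bartlett, V. Gabillon, J. Healey, and M. Valko. Scale-free adaptive planning for deterministic dynamics & discounted rewards. *International Conference on Machine Learning*, 2019. arXiv:2604.18312.

[BM10] S. Bubeck and R. Munos. Open loop optimistic planning. *Conference on Learning Theory*, 2010.

[HM08] J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. *European Workshop on Reinforcement Learning*, pages 151–164, 2008.

[HNR68] P. E. Hart, N. J. Nilsson, and B. Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 4(2):100–107, 1968.

[LBEM19] E. Leurent, Y. Blanco, D. Efimov, and O.-A. Maillard. Approximate robust control of uncertain dynamical systems. arXiv:1903.00220, 2019.

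[Mun11] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *Advances in Neural Information Processing Systems 24*, pages 783–791, 2011.

[Mun14] R. Munos. From bandits to Monte-Carlo tree search: the optimistic principle applied to optimization and planning. *Foundations and Trends in Machine Learning*, 7(1):1–129, 2014.

[Per90] A. G. Perevozchikov. The complexity of the computation of the global extremum in a class of multi-extremum problems. *USSR Computational Mathematics and Mathematical Physics*, 30(2):28–33, 1990.
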